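\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}{\textbf{Lemma}}[section]
\newtheorem{exm}{\textbf{Example}}
\newtheorem{rem}{\textbf{Remark}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\vspace{10pt}}

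\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large Limiting Empirical Spectral Distribution for Products of Arbitrarily Many Rectangular Matrices with Bounded Entry Densities}

\vspace{20pt}

{\small
\noindent{\bf Abstract.} Consider an $n$ by $n$ product of $m$ independent rectangular matrices, all of whose dimensions are at least $n$. For complex Gaussian entries, Qi and Zhao found the joint limiting distribution of the arguments and the rescaled moduli of the eigenvalues. We prove that the same almost sure limit holds for independent standardized entries with uniformly bounded densities and fourth moments, provided that the entries of the first factor are copies of one variable with a bounded density on the complex plane and finite moments of all orders. Rotation invariance is not assumed, and $m$ and the inner dimensions may grow at any rate. We also obtain an error bound $n^{-c}$ that is uniform in these parameters. The main step shows that such a first factor makes the arguments equidistributed when it is multiplied by any deterministic matrix of full rank, however ill-conditioned.

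\vspace{10pt}
\noindent\textbf{Keywords:} Empirical spectral distribution, Universality, Product of rectangular matrices, Non-Hermitian random matrix, Loop equation

\vspace{10pt}
\noindent\textbf{AMS 2020 Subject Classification:} 15B52, 60B20, 60F15
}

\section{Introduction}\label{intro}

Many limit theorems in random matrix theory were found for Gaussian matrices and later shown to hold for general entries. The circular law is the standard non-Hermitian example. It goes back to the calculation of Ginibre~\cite{Gin}. After work by Girko~\cite{Girko}, Bai~\cite{Bai} and others, Tao and Vu~\cite{TV} proved it for independent and identically distributed (i.i.d.) entries of finite variance.

Products of a fixed number $m$ of matrices have a similar theory. G\"otze and Tikhomirov~\cite{GT} and O'Rourke and Soshnikov~\cite{OS} treated square factors with general entries, and G\"otze, K\"osters and Tikhomirov~\cite{GKT} treated rectangular factors of comparable dimensions. Nemish~\cite{Nem} proved a local law and Jalowy~\cite{Jal} obtained rates of convergence. Xi, Yang and Yin~\cite{XYY} studied a random matrix multiplied by a well-conditioned deterministic one.

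For complex Gaussian factors the eigenvalues form a determinantal process; see Adhikari {\it et al.}~\cite{ARRS}. This structure was used by Zeng~\cite{Zeng} for a fixed number of rectangular factors and by Jiang and Qi~\cite{JQ} for any number of square factors. Qi and Zhao~\cite{QZ} allowed both $m$ and the inner dimensions to depend arbitrarily on the size $n$ of the product. They determined the limit of the rescaled moduli and showed that the arguments become uniform and independent of the moduli.

Less is known when $m$ diverges and the entries are not Gaussian. Hanin and Jiang~\cite{HJ} proved universality for the singular values of products of square matrices, for all relative rates of $m,n\to\infty$, assuming a bounded density and a fourth moment. Han~\cite{Han} used exterior powers of long products of transfer matrices to prove circular laws for periodic band matrices. These results do not concern the arguments of the eigenvalues of a product, which are more delicate. Indeed, Akemann and Byun~\cite{AB} showed that a positive fraction of the eigenvalues is real when the factors are real Gaussian matrices and $m$ is proportional to $n$. Passing to the block cyclic linearization does not settle the question. Its eigenvalues are all the $m$th roots of the eigenvalues of the product, so their arguments equidistribute as $m\to\infty$ for any invertible product.

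In this paper we extend the limit theorem of Qi and Zhao, arguments included, to non-Gaussian entries, with no restriction on the growth of $m$ or of the inner dimensions. We assume bounded densities and fourth moments for all factors. For the first factor only, we assume i.i.d.\ entries with a bounded planar density and all moments. To our knowledge, this is the first universality result for the arguments that covers every $m$.

The main step concerns $XB$, where $X$ is the first factor and $B$ is an arbitrary deterministic matrix of full rank. We divide the plane into annuli. Annuli whose radius is close to many singular values of $B$ are few, and a determinant estimate disposes of them. In each of the others, the eigenvalues are governed by a corner of $X$ in the singular bases of $B$. Rotating only the smallest singular values of this corner has almost the same effect on these eigenvalues as rotating $X$. Approximate integration by parts shows that this small rotation has almost no effect on expectations.

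Several of our tools are adapted from earlier work. Negative moments of determinants were estimated row by row in \cite{HJ}. Recursive moment estimates, and their use for isotropic laws, come from Lee and Schnelli~\cite{LS} and He, Knowles and Rosenthal~\cite{HKR}. Cipolloni, Erd\H os and Schr\"oder~\cite{CES} decoupled small singular values by bounding overlaps through products of two resolvents. Microscopic loop equations are used as a route to universality by Bourgade and Huang~\cite{BH}. We prove the versions that we need.

Section~\ref{main} states the results and discusses the assumptions. Section~\ref{proofs} contains the proofs.

\section{Main Results}\label{main}

Let $\bX_j$ be an $n_j\times n_{j+1}$ random matrix for $1\le j\le m$, where $n_1=n_{m+1}=n=\min_j n_j$. The integers $m=m_n$ and $n_2,\dots,n_m$ may depend on $n$ in any way. Let $z_1,\dots,z_n$ be the eigenvalues of $\bX^{(m)}=\bX_1\cdots\bX_m$ and let $\Theta_j\in[0,2\pi)$ be their arguments. We use two conditions, in which $C_0$ and $\xi$ do not depend on $n$.

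\begin{description}
\item[(A)] All entries are independent, and each entry $x$ satisfies $\E x=0$, $\E|x|^2=1$ and $\E|x|^4\le C_0$. In each factor, either all entries are real with densities on $\mathbb R$ bounded by $C_0$, or all have densities on $\mathbb C$ bounded by $C_0$.
\item[(B)] The entries of $\bX_1$ are independent copies of a variable $\xi$ with $\E\xi=0$ and $\E|\xi|^2=1$, which has a bounded density on $\mathbb C$ and finite moments of all orders.
\end{description}
The real and imaginary parts of $\xi$ may be dependent, and $\E\xi^2$ need not vanish.

We follow the scaling of \cite{QZ}. Put $l_j=n_j-n$ and $\lambda_n=\sum_{j=1}^m n/n_j$, so that $1\le\lambda_n\le m$. Given $\gamma_n>0$, define
\[
F_n(x)=\Big(\prod_{j=1}^{m}\frac{l_j+nx}{n_j}\Big)^{1/\gamma_n},\quad x\in[0,1],
\qquad
h_n(r)=\Big(\frac{r^2}{n_1\cdots n_m}\Big)^{1/\gamma_n},
\]
and
\[
\mu_n=\frac1n\sum_{j=1}^n\delta_{(\Theta_j,h_n(|z_j|))},\qquad
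\hat\mu_n=\frac1n\sum_{j=1}^n\delta_{h_n(|z_j|)e^{\ii\Theta_j}}.
\]
The symbol $\rightsquigarrow$ means weak convergence with probability one. The matrices for different $n$ may be coupled in any way.

Our first theorem contains Theorems 2.1--2.3 of \cite{QZ} as the case of standard complex Gaussian entries.

\begin{theorem}\label{limit}
Assume {\rm(A)} and {\rm(B)}. If $F_n$ converges weakly to a distribution function $F$, then
\[
\mu_n\rightsquigarrow\mathrm{Unif}[0,2\pi)\otimes\nu,
\]
where $\nu$ is the image of Lebesgue measure on $(0,1)$ under $F$. In particular, suppose that
\begin{equation}\label{vip}
c_k=\lim_{n\to\infty}\frac1{\gamma_n}\sum_{j=1}^{m_n}\Big(\frac n{n_j}\Big)^k
\end{equation}
exists and is finite for every $k\ge1$. Then $F(x)=\exp(-\sum_{k\ge1}c_k(1-x)^k/k)$ on $(0,1]$. If $c_1>0$, then $\hat\mu_n\rightsquigarrow\mu$, where $\mu$ has density
\[
\frac{1}{2\pi|z|\,F'(F^{-1}(|z|))},\qquad F(0+)<|z|<1.
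\]
If $c_1=0$, then $\hat\mu_n\rightsquigarrow\mathrm{Unif}(|z|=1)$.
\end{theorem}

Theorem~\ref{limit} follows from an estimate which needs no convergence assumption on the dimensions. For $x\in[0,1]$ and $\theta\in[0,2\pi]$, put
\[
N_n(x,\theta)=\#\Big\{j:\ |z_j|^2\le\prod_{r=1}^m(l_r+nx),\ \Theta_j\le\theta\Big\}.
\]
We say that an event holds {\it with overwhelming probability} if, for every $p>0$, its probability is at least $1-n^{-p}$ for $n\ge n_0$. Here $n_0$ may depend on $p$, $C_0$, the law of $\xi$ and any fixed exponent $\delta$ in the statement. It depends on nothing else, and in particular not on $m$ or the inner dimensions.

\begin{theorem}\label{rate}
There is an absolute constant $c>0$ such that, under {\rm(A)} and {\rm(B)}, with overwhelming probability
\begin{equation}\label{disc}
\sup_{x,\theta}\Big|\frac{N_n(x,\theta)}n-\frac{x\theta}{2\pi}\Big|\le n^{-c}.
\end{equation}
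\end{theorem}

The arguments are handled by the next theorem, which is uniform over all deterministic matrices of full rank. Write $\|g\|_{C^2}=\max_{0\le r\le2}\sup|g^{(r)}|$.

\begin{theorem}\label{angles}
There is an absolute constant $c_0>0$ with the following property. Let $N\ge n$, let $X$ be an $n\times N$ matrix with entries as in {\rm(B)}, and let $B$ be any deterministic $N\times n$ matrix of rank $n$. Denote the eigenvalues of $XB$ by $z_j=|z_j|e^{\ii\Theta_j}$. For every integer $\ell\ne0$ and every $g\in C^2(\mathbb R)$, with overwhelming probability
\begin{equation}\label{weyl}
\Big|\frac1n\sum_{j=1}^ng(\ln|z_j|)e^{\ii\ell\Theta_j}\Big|\le \ell^2\|g\|_{C^2}\,n^{-c_0}.
\end{equation}
\end{theorem}

The last theorem describes what remains true without (B), for instance when all factors are real.

\begin{theorem}\label{real}
Assume only {\rm(A)}, and fix $\delta\in(0,1/2)$.
\begin{itemize}
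\item[(a).] With overwhelming probability, $\sup_x|N_n(x,2\pi)/n-x|\le n^{-1/2+\delta}$.
\item[(b).] If $\lambda_n\le n^{1-\delta}$, then \eqref{disc} holds with overwhelming probability for $c=\delta/12$.
\end{itemize}
\end{theorem}

\begin{rem}
Condition {\rm(B)} cannot be dropped from Theorems~\ref{limit} and~\ref{rate}, and the condition in Theorem~\ref{real}(b) cannot be weakened to $\lambda_n=O(n)$. For $m=\alpha n$ real Gaussian square factors with $n$ even, the proportion of real eigenvalues converges in probability to a positive constant \cite[Corollary 1.3]{AB}.
\end{rem}

\begin{rem}
Some regularity is needed when $m$ is unrestricted, as was observed in \cite{HJ}. If square factors have i.i.d.\ entries with an atom and $m$ grows fast enough, then with high probability some factor has rank at most one. For fixed $m$, the results of \cite{GT,OS,GKT} need no density and fewer moments than ours. We do not claim that the moment assumption in {\rm(B)} is optimal, and the constant $c$ given by our proof is very small.
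\end{rem}

\begin{exm}
Fix $a\in(0,1)$, and let $\xi_1,\xi_2$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Let the entries of $\bX_1$ be copies of $\sqrt{1-a^2}\,\xi_1+\ii a\xi_2$, and let those of all other factors be copies of $\xi_1$. Take $n_2=\dots=n_m=2n$, $\gamma_n=2m_n$ and any $m_n\to\infty$. Then $F(x)=((1+x)/2)^{1/2}$, and $\hat\mu_n\rightsquigarrow\mathrm{Unif}(2^{-1/2}\le|z|\le1)$. Thus one factor with a small fixed imaginary part makes the limit rotation invariant, however many real factors follow it.
\end{exm}

\section{Proofs}\label{proofs}

Throughout, $n$ is large, and $C$ denotes constants depending only on $C_0$ and the law of $\xi$. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_{\HS}$ and $\|\cdot\|_p$ for the Euclidean, operator, Hilbert--Schmidt and $L^p(\PP)$ norms. An isometry is a matrix $U$ with $U^*U=I$. The $k$th elementary symmetric function of the eigenvalues of $S$ is $e_k(S)$, and $(p)_k=p(p-1)\cdots(p-k+1)$.

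For deterministic $\Psi$, we write $Y\prec\Psi$ or $Y=O_\prec(\Psi)$ if, for all $p\ge1$ and $\delta>0$, we have $\|Y\|_p\le n^\delta\Psi$ for large $n$, uniformly in all other parameters. By the inequalities of H\"older and Minkowski, such bounds can be multiplied, integrated, and summed over index sets of any size. They imply that $|Y|\le n^\delta\Psi$ with overwhelming probability. Conversely, when a crude bound $Y\prec n^C\Psi$ is available, it is enough to prove $Y\prec\Psi$ on an event of overwhelming probability.

Bobkov and Chistyakov~\cite[Theorem 1]{BC} proved that the maximum $\mathsf m$ of the density satisfies $\mathsf m(\sum Y_j)^{-2/q}\ge e^{-1}\sum\mathsf m(Y_j)^{-2/q}$ for independent vectors $Y_j$ in $\mathbb R^q$. Hence, for a row $x$ of any factor and a complex unit vector $u$,
\begin{equation}\label{ball}
\PP(|xu+w|\le s)\le Cs,\qquad w\in\mathbb C,\ s>0.
\end{equation}
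For a real factor, one applies the theorem to $x\re u$ or to $x\im u$.

The first four lemmas use only (A).

\begin{lemma}\label{step}
Let $x$ be a row of a factor. Suppose that $R=c+|xT+a|^2$ has mean one, where the matrix $T$, the row $a$ and the number $c\ge0$ are deterministic. Let $v\ge(1-c)\|T\|^2$, and assume that $c\ge1/4$ or $v\ge1/(2n)$. Then $\E R^{-t}\le e^{Cv}$ for $0<t\le2/\ln n$.
\end{lemma}

\pf Independence and the bound on the fourth moments give
\[
\mathrm{Var}(R)\le C(\|TT^*\|_{\HS}^2+|Ta^*|^2)\le C\|T\|^2(\|T\|_{\HS}^2+|a|^2)\le Cv.
\]
The variable $R$ is a convex combination of variables $|xu+w|^2$ with $|u|^2+|w|^2=1$. For $s\le1/2$, \eqref{ball} and Chebyshev's inequality give
\[
\PP(|xu+w|\le s)\le C\min(s/|u|,|u|^2)\le Cs^{2/3}.
\]
By convexity, $\E R^{-1/4}\le C$.

The function $1-t(r-1)+C(r-1)^2$ is nonnegative for $r\ge0$ and dominates $r^{-t}$ for $r\ge1/4$. Therefore $\E R^{-t}\le1+Cv+\E[R^{-t};R<1/4]$. The last term vanishes if $c\ge1/4$. Otherwise, H\"older's and Chebyshev's inequalities bound it by $Cv^{1-4t}$, which is at most $Cv$ because $v\ge1/(2n)$. \done

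For a square matrix $A$, put $\cD(A)=\int_0^\infty e^{-y}\det(AA^*+y)\,dy$.

\begin{lemma}\label{logdet}
Let $X$ consist of $p\le n$ rows of a factor. Let $U$ be a deterministic isometry with $p$ columns and let $A$ be any deterministic $p\times p$ matrix. Then
\[
\ln|\det(XU+A)|^2-\ln\cD(A)\prec1.
\]
\end{lemma}

\pf The mean of $|\det(XU+A)|^2$ depends only on the means and the Hermitian covariances of the independent rows. It can therefore be computed for i.i.d.\ Gaussian entries, where expansion in minors gives $\sum_jj!\,e_{p-j}(AA^*)=\cD(A)$. Markov's inequality now controls the upper tail. For the lower tail it suffices to show, with $t=1/\ln n$, that
\begin{equation}\label{negmom}
\E\big(|\det(XU+A)|^2/\cD(A)\big)^{-t}\le\exp\Big(C\sum_{q=1}^p\frac1q\Big).
\end{equation}

We use induction on $p$, the case $p=0$ being trivial. Let $y_i$ be the $i$th row of $XU+A$, and let $X'$ and $A'$ be obtained by deleting row $i$. If $U'$ is an isometry onto the kernel of $y_i$, then
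\[
|\det(XU+A)|=|y_i|\,|\det(X'UU'+A'U')|.
\]
The conditional mean of the square given $y_i$ is thus $|y_i|^2\cD(A'U')$. By cofactor expansion it also equals $y_iQ_iy_i^*$ for a deterministic matrix $Q_i\ge0$. Since $U'U'^*\le I$, we get $\|Q_i\|\le\int_0^\infty e^{-y}\det(A'A'^*+y)\,dy$. The determinant here is a principal minor of $AA^*+y$, so
\[
\sum_{i=1}^p\|Q_i\|\le\int_0^\infty e^{-y}\frac{d}{dy}\det(AA^*+y)\,dy\le\cD(A).
\]
Choose $i$ with $\|Q_i\|\le\cD(A)/p$. Apply the induction hypothesis conditionally on row $i$, and then apply Lemma~\ref{step} to $y_iQ_iy_i^*/\cD(A)$ with $v=1/p$. This proves \eqref{negmom}. \done

\begin{lemma}\label{gram}
Let $X$ be a factor with $p\ge n$ rows, let $U$ be a deterministic isometry with $k\le n$ columns, and put $Z=\det(U^*X^*XU)$. Then $\E Z=(p)_k$ and, for $t=1/\ln n$,
\[
\E(Z/\E Z)^{-t}\le\exp\big(C(n/p)\ln^3n\big).
\]
\end{lemma}

\pf Let $y_i$ be the rows of $XU$, and put $S_i=\sum_{j\le i}y_j^*y_j$ and $\Phi_h(S)=\sum_{a=0}^k(h)_ae_{k-a}(S)$. Suppose that $S\ge0$ has eigenvalues $s_b$ and orthonormal eigenvectors $w_b$. Let $e_j^{(b)}$ be the $j$th symmetric function with $s_b$ omitted. Then $e_j(S+y^*y)=e_j(S)+\sum_b|yw_b|^2e_{j-1}^{(b)}$. This gives $\E\Phi_{h-1}(S+y_i^*y_i)=\Phi_h(S)$. Hence the martingale $Z_i=\E(Z\mid y_1,\dots,y_i)$ equals $\Phi_{p-i}(S_i)$, and $Z_0=(p)_k$.

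Take $S=S_{i-1}$ and $h=p-i+1$. We have $Z_i=\Phi_{h-1}(S)+y_iQy_i^*$, where $Q$ has eigenvalues $q_b=\sum_a(h-1)_ae^{(b)}_{k-1-a}$. Termwise comparison shows that $hq_b\le Z_{i-1}$ and $s_bq_b\le Z_{i-1}$. Also $\tr Q\le Z_{i-1}$. Therefore
\[
v_i:=\frac{\|Q\|\tr Q}{Z_{i-1}^2}\le\min\Big(\frac1h,\ \frac{n}{\max(h,\lambda_{\min}(S_{i-1}))^2}\Big).
\]
If $\Phi_{h-1}(S)<Z_{i-1}/4$, then $\tr Q>3Z_{i-1}/4$ and $v_i\ge1/(2n)$. So Lemma~\ref{step} applies conditionally to every $Z_i/Z_{i-1}$, and $\E[(Z/Z_0)^{-2t}e^{-C\sum v_i}]\le1$. By the Cauchy--Schwarz inequality,
\[
\E(Z/Z_0)^{-t}\le\big(\E e^{C\sum v_i}\big)^{1/2}.
\]
We always have $\sum v_i\le\ln n+2$. This proves the lemma for $p\le n\ln^2n$.

For larger $p$ we use the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}: if $0\le Y_j\le rI$ are independent $k\times k$ matrices and $\sum\E Y_j\ge sI$, then $\PP(\lambda_{\min}(\sum Y_j)\le s/2)\le ke^{-s/(8r)}$. Take $Y_j=y_j^*y_j\mathbf 1(|y_j|^2\le C_1n)$. The fourth moment bound gives $\E Y_j\ge I/2$ for a large constant $C_1$. Thus $\lambda_{\min}(S_{\lceil p/2\rceil})\ge p/8$ except with probability $ne^{-p/(32C_1n)}$, and in that case $\sum v_i\le64n/p$. It follows that
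\[
\E e^{C\sum v_i}\le e^{64Cn/p}+n^{C'}e^{-p/(32C_1n)}\le e^{C''n/p}
\]
for $p>n\ln^2n$. \done

Define $r(x)=\frac12\sum_{j=1}^m\ln(l_j+nx)$ and $t_j=r(j/n)$. Since $xn_j\le l_j+nx\le n_j$,
\begin{equation}\label{slope}
\lambda_n/2\le r'(x)\le\lambda_n/(2x),\qquad 0<x\le1.
\end{equation}

\begin{lemma}\label{radial}
The eigenvalues of $\bX^{(m)}$ satisfy, uniformly in $s\in\mathbb R$,
\[
\#\{j:\ln|z_j|\le s\}-\#\{j:t_j\le s\}\prec\sqrt n.
\]
\end{lemma}

\pf Put $B_j=\bX_j\cdots\bX_m$, $B_{m+1}=I_n$ and $B=B_2$. By the singular value decomposition of $B_{j+1}$, the ratio $e_k(B_j^*B_j)/e_k(B_{j+1}^*B_{j+1})$ is a convex combination of determinants $\det(U^*\bX_j^*\bX_jU)$. The weights and the isometries $U$ depend only on $B_{j+1}$. Lemma~\ref{gram}, convexity and successive conditioning show that
\[
T_k=k!\,e_k(B^*B)\Big/\prod_{j=1}^m(n_j)_k
\]
satisfies $\E T_k=1$ and $\E T_k^{-1/\ln n}\le\exp(C\lambda_n\ln^3n)$. In particular $B$ has rank $n$ almost surely, and $\max_k|\ln T_k|\prec\lambda_n$.

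Write $B=U\diag(b_j)V^*$, where $U$ is an isometry and $V$ is unitary. Then
\[
|\det(\bX^{(m)}-z)|=\Big(\prod_jb_j\Big)|\det(\bX_1U-zV\diag(b_j^{-1}))|.
\]
Conditionally on $B$, Lemma~\ref{logdet} gives, for $|z|=e^s$,
\[
\ln|\det(\bX^{(m)}-z)|=\frac12\ln\sum_{k=0}^nk!\,e_k(B^*B)e^{2s(n-k)}+O_\prec(1)
=\sum_{j=1}^n\max(s,t_j)+O_\prec(\lambda_n).
\]
In the last step we replaced the sum by its largest term and used $\prod_j(n_j)_k=\exp(2\sum_{j>n-k}t_j)$. Averaging over $\arg z$ yields
\[
\sum_j\max(s,\ln|z_j|)=\sum_j\max(s,t_j)+O_\prec(\lambda_n).
\]
Both sums are convex in $s$, and their right derivatives are the two counting functions. Compare their difference quotients on either side of $s$ with step $\lambda_n/\sqrt n$. By \eqref{slope}, an interval of this length contains at most $2\sqrt n+1$ of the $t_j$. The lemma follows. \done

We now prepare the proof of Theorem~\ref{angles} and use its notation. We may assume that $\ell^2\|g\|_{C^2}=1$. Write $B=U\diag(b_j)V^*$ with $b_1\ge\dots\ge b_n>0$. Let $U_k$ and $V_k$ consist of the first $k$ columns of $U$ and $V$, and put
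\[
M_k=V_k^*XU_k,\qquad M=M_n,\qquad D=\diag(b_j^{-1}),\qquad u(z)=\ln|\det(M-zD)|^2.
\]
The $z_j$ are the zeros of $\det(M-zD)$. The entries of $M$ have bounded moments by Rosenthal's inequality, so $\|M\|\prec n$.

Fix a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{s\in\mathbb Z}\chi(t-s)=1$. The functions $\psi_s(t)=(\partial_t^2-\ell^2)(g(t)\chi(t-s))$ are bounded by $C$. Green's formula in logarithmic coordinates gives
\begin{equation}\label{green}
\Sigma_s:=\sum_jg(\ln|z_j|)\chi(\ln|z_j|-s)e^{\ii\ell\Theta_j}
=\frac1{4\pi}\int_{s-1}^{s+1}\!\!\int_0^{2\pi}\psi_s(t)e^{\ii\ell\theta}u(e^{t+\ii\theta})\,d\theta\,dt.
\end{equation}
Since $\ell\ne0$, subtracting a function of $t$ from $u$ does not change the integral. By Lemma~\ref{logdet}, $u(z)=\ln\cD(zD)+O_\prec(1)$, and $\cD(zD)$ depends only on $|z|$. Therefore
\begin{equation}\label{one}
\Sigma_s\prec1.
\end{equation}
This bound needs only (A). We have to improve it on average over $s$.

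We fix the parameters
\[
d=n^{10^{-5}},\qquad L=d^{78},\qquad\rho=L^{-6},\qquad K=\rho^{-7},\qquad\Omega=\exp(\ln^2n),
\]
\[
\epsilon=d^{-1}n^{-1/2},\qquad\eta_0=d^8n^{-1/2},\qquad\eta_1=Ln^{-1/2},\qquad\eta_2=Kn^{-1/2}.
\]
Note that $K\le n^{1/15}$. For $s\in\mathbb Z$, put
\[
I(s)=\{j:\Omega^{-1}\le e^s/b_j\le\Omega\},\qquad k(s)=\#\{j:e^s/b_j\le\Omega\}.
\]
Each $j$ lies in at most $3\ln^2n$ of the sets $I(s)$, and $k(s)\in I(s)$ if $I(s)$ is not empty. Call $s$ {\it regular} if $1\le\#I(s)\le d$ and $k(s)\ge n/d$.

Let $w=(s,t,\theta)$ range over triples with $s$ regular, $|t-s|\le1$ and $\theta\in[0,2\pi]$. To $w$ we attach $k=k(s)$ and the $k\times k$ matrix
\[
A_w=-e^{t+\ii\theta}\diag\big(b_j^{-1}\mathbf 1(j\in I(s))\big)_{j\le k}.
\]
It has rank at most $d$ and norm at most $e\Omega$. Let $\varpi$ be $1/n$ times counting measure in $s$ and Lebesgue measure in $(t,\theta)$. Each value of $k$ has mass at most $Cn^{-1}\ln^2n$. Hence, for every $k'$,
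\begin{equation}\label{mass}
\int d\varpi\prec1,\qquad\varpi\{w:|k(s)-k'|<\rho n\}\prec\rho.
\end{equation}

\begin{lemma}\label{reduce}
For every deterministic $k\times k$ matrix $A$ and every $y>0$,
\begin{equation}\label{lsv}
\PP(\|(M_k+A)^{-1}\|>y)\le Cn^{3/2}/y.
\end{equation}
Moreover,
\[
\frac1n\sum_{j}g(\ln|z_j|)e^{\ii\ell\Theta_j}
=\frac1{4\pi}\int\psi_s(t)e^{\ii\ell\theta}\ln|\det(M_k+A_w)|^2\,d\varpi+O_\prec(d^{-1}).
\]
\end{lemma}

\pf The determinant of $M_k+A$ is a nonzero polynomial in $X$, so it is almost surely nonzero. Let $x_i$ be the $i$th row of $X$ and $v_i$ the $i$th column of $V_k^*$. Write $M_k+A=M'+v_ix_iU_k$, where $M'$ is independent of $x_i$, and put $a=\mathrm{adj}(M')v_i$. The formulas for a rank one perturbation give
\[
|(M_k+A)^{-1}v_i|=\frac{|a|}{|\det M'+x_iU_ka|}.
\]
By \eqref{ball}, this exceeds $y$ with probability at most $C/y$. Since $\sum_iv_iv_i^*=I$, a union bound gives \eqref{lsv}.

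Let $z=e^{t+\ii\theta}$ with $|t-s|\le1$, and let $k=k(s)$. Take $A=A_w$ if $s$ is regular and $A=0$ if $I(s)$ is empty. Suppose that $\|M\|$ and $\|(M_k+A)^{-1}\|$ are at most $\Omega^{0.1}$. The lower right block of $M-zD$ of size $n-k$ is $-z\diag(b_j^{-1})_{j>k}(I+O(\Omega^{-0.9}))$. Its Schur complement is $M_k+A+O(\Omega^{-0.8})$. Both errors are in operator norm. Consequently
\begin{equation}\label{schur}
u(z)-\sum_{j>k}\ln|z/b_j|^2-\ln|\det(M_k+A)|^2=O(n\Omega^{-0.7}).
\end{equation}

With overwhelming probability, $\|M\|$ and all the $\|M_k^{-1}\|$ are at most $\Omega^{0.1}$. On this event, \eqref{schur} shows that $u$ is finite on every annulus with $I(s)$ empty, so all the corresponding $\Sigma_s$ vanish. Their total is always at most $n$ in modulus. There are at most $6nd^{-1}\ln^2n$ other integers $s$ that are not regular. By \eqref{one}, they contribute $O_\prec(n/d)$.

For regular $s$, the left side of \eqref{schur} is $O_\prec(n)$ without any restriction to an event. Indeed, $\ln|\det(M_k+A_w)|^2\prec n$ by \eqref{lsv}, and
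\[
1\le\cD(zD)\prod_{j>k}|z/b_j|^{-2}\le\int_0^\infty e^{-y}(y+e^2\Omega^2)^n\,dy.
\]
Together with \eqref{lsv} and \eqref{schur}, this crude bound shows that the left side is $O_\prec(n^{-1})$. Insert this in \eqref{green} and sum over $s$. \done

Next we introduce resolvents. Index the columns of $X$ by $n+1,\dots,n+N$, and put
\[
W=W(X)=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad
\Pi_k=\begin{pmatrix}V_kV_k^*&0\\0&U_kU_k^*\end{pmatrix},\qquad H_k=\Pi_kW\Pi_k.
\]
Let $J_1,J_2$ be the projections onto the two blocks and $J=J_1-J_2$. For a matrix $Y$ with blocks $Y_{ab}$, let $Y^\circ=J_1YJ_2+J_2YJ_1$. Functions of $H_k$ are computed on the range of $\Pi_k$ and extended by zero. With the same convention, define
\[
G_k(\eta)=(H_k-\ii\eta)^{-1},\qquad R_w=(H_k+\sA_w-\ii\epsilon)^{-1},\qquad\sA_w=W(V_kA_wU_k^*).
\]
Any such resolvent $R$, with parameter $\eta$, satisfies $R^*R=RR^*=\im R/\eta$. Its block diagonal part is $\ii\im R$, and $R^\circ=\re R$. Since $M_k$ is square, the two diagonal blocks have the same trace. For $G_k(\eta)$ we denote this trace by $\ii\sigma_k(\eta)$, so that $\sigma_k(\eta)>0$. For $\eta'\le\eta$ and $G=G_k$, the spectral theorem and the resolvent identity give
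\begin{equation}\label{mono}
\begin{gathered}
\im G(\eta')\ge(\eta'/\eta)\im G(\eta),\\
|a^*G(\eta')b|\le|a^*G(\eta)b|+(\eta/\eta')\big(a^*\im G(\eta)a\cdot b^*\im G(\eta)b\big)^{1/2}.
\end{gathered}
\end{equation}

Put $\tau=\E\xi^2$. We have $|\tau|<1$, because $\xi$ is not supported on a line. Let $\tilde X$ be an independent copy of $X$, with expectation $\tilde\E$, and let $\tilde W=W(\tilde X)$. Direct computation gives
\begin{equation}\label{cov1}
\tilde\E(\tilde WY\tilde W)=(\tr Y_{22})J_1+(\tr Y_{11})J_2+\cT(Y),\qquad
\cT(Y)=\begin{pmatrix}0&\tau (Y_{21})^T\\\bar\tau (Y_{12})^T&0\end{pmatrix},
\end{equation}
\begin{equation}\label{cov2}
\tilde\E\big[\tr(\tilde WY)\tr(\tilde WY')\big]=\tr(Y^\circ Y')+\tr(\cT(Y)Y').
\end{equation}
For functions of $X$, write $\tilde\nabla f=\frac d{dt}f(X+t\tilde X)|_{t=0}$. For a matrix function $Y$ and a scalar function $f$, define
\[
\cL(Y)=\tr(WY)-\tilde\E\tr(\tilde W\tilde\nabla Y),\qquad
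\Gamma(Y,f)=\tilde\E\big[\tr(\tilde WY)\tilde\nabla f\big].
\]
Then $\cL(fY)=f\cL(Y)-\Gamma(Y,f)$. For Gaussian entries, $\cL(Y)$ has mean zero. The next lemma is a substitute for this fact, in the manner of \cite{LS,HKR}.

For a position $\alpha=(i,j)$ of $X$, let $Y_\alpha=(Y_{ij},Y_{ji})$. Let $\partial_\alpha^r$ stand for any derivative of order $r$ in $\re x_\alpha$ and $\im x_\alpha$. For $t\in[0,1]$, let $X^{\alpha,t}$ be $X$ with $x_\alpha$ replaced by $tx_\alpha$.

\begin{lemma}\label{stein}
Let $Z$ and $Y$ be smooth scalar and matrix functions of $X$ which, with their first two derivatives, grow at most polynomially. Let $\Psi>0$, $\beta,\Psi_0\in[n^{-1},1]$ and $\omega_\alpha\in[0,1]$ be deterministic, with $\sum\omega_\alpha^2\le n^2$. Assume the following.
\begin{itemize}
\item[(i)] $Z-\cL(Y)\prec\Psi$.
\item[(ii)] $\Gamma(Y,Z)\prec\Psi^2$ and $\Gamma(Y,\bar Z)\prec\Psi^2$.
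\item[(iii)] There are nonnegative variables $y_\alpha\prec1$ with $\beta^2\sum\omega_\alpha^2y_\alpha\prec\Psi_0$ such that, at $X^{\alpha,t}$ and uniformly in $\alpha$ and $t$,
\[
\partial_\alpha^rZ\prec(\beta\omega_\alpha)^r\quad(r=1,2),\qquad
|\partial_\alpha^rY_\alpha|\le y_\alpha\,O_\prec((\beta\omega_\alpha)^r)\quad(r=0,1,2).
\]
\end{itemize}
Then $Z\prec\Psi+\Psi_0^{1/3}+\beta$.
\end{lemma}

\pf Expand a smooth function $f$ and its first derivatives at $x_\alpha=0$. Taylor's formula gives
\[
\big|\E(x_\alpha f)-\E\tilde\E(\tilde x_\alpha\tilde\nabla f)\big|
\le C\int_0^1\E\big[(1+|x_\alpha|^3)\max|\partial_\alpha^2f(X^{\alpha,t})|\big]dt,
\]
and the same holds for the conjugate of $x_\alpha$. Fix an integer $p\ge2$ and put $\Phi=Z^{p-1}\bar Z^p$. Applying this inequality to the components of $Y_\alpha\Phi$ and summing over $\alpha$, we obtain
\[
\E|Z|^{2p}=\E[(Z-\cL(Y))\Phi]+\E\Gamma(Y,\Phi)+\mathrm{Rem}.
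\]
By (iii), $|Z(X^{\alpha,t})|\le|Z|+O_\prec(\beta)$. The product rule then gives
\[
|\mathrm{Rem}|\le\E\Big[\sum_\alpha\zeta_\alpha\beta^2\omega_\alpha^2y_\alpha\sum_{q=1}^3(|Z|+\beta)^{2p-q}\Big]
\]
with $\zeta_\alpha\prec1$. For any $\delta>0$, the variable $\zeta_\alpha\mathbf 1(\zeta_\alpha>n^\delta)$ is $O_\prec(n^{-3})$. Hence the sum over $\alpha$ is $O_\prec(\Psi_0)$. With $\zeta=\|Z\|_{2p}+\beta$, H\"older's inequality yields
\[
\|Z\|_{2p}^{2p}\le n^\delta\Big(\Psi\zeta^{2p-1}+\Psi^2\zeta^{2p-2}+\Psi_0\sum_{q=1}^3\zeta^{2p-q}\Big).
\]
So either $\|Z\|_{2p}\le\beta$ or $\zeta\le C_pn^\delta(\Psi+\Psi_0^{1/3})$. \done

We check (iii) by the following {\it counting rule}. From now on, an {\it entry} of $R$ means $a^*Rb$ with deterministic $|a|,|b|\le1$. Consider resolvents as above, or their transposes, with index at most $k$ and parameter at least $\eta\ge n^{-1}$. Suppose that their entries are $O_\prec(\phi)$, where $n^{-1}\le\phi\le n^{-\delta}$ for some fixed $\delta>0$. Put $\omega_\alpha=|\Pi_k\be_i||\Pi_k\be_j|$, where $\be_i,\be_j$ are coordinate vectors, so that $\sum\omega_\alpha^2=k^2$. Then the following bounds hold at $X$ and at $X^{\alpha,t}$.
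\begin{itemize}
\item A product of $q$ resolvents, with deterministic contractions between them, has entries $O_\prec(\phi\eta^{1-q})$. Its trace is a sum of at most $2k$ entries.
\item Each derivative $\partial_\alpha$ multiplies these bounds by $\phi\omega_\alpha$.
\end{itemize}
Indeed, the resolvent identity transfers the entry bound to $X^{\alpha,t}$, since $\phi|x_\alpha|\prec n^{-\delta}$. For $q\ge2$, use $|Ra|^2=|R^*a|^2\prec\phi/\eta$ at the two ends of the product and $\|R\|\le1/\eta$ in the middle. A derivative splits an entry into two entries with $q+1$ resolvents in total, and places $\be_i$ and $\be_j$ next to resolvents. Except in the next lemma, we use the weights with $k=n$.

\begin{lemma}\label{local}
Put $K_0=\eta\sqrt k$ and suppose that $d\le K_0\le k\le n$. Then the entries of $G_k(\eta)$ are $O_\prec(k^{-1/2})$. If also $\eta\le1$, then for deterministic $|a|,|b|\le1$,
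\[
\sigma_k(\eta)=\sqrt k\,\big(1+O_\prec(K_0^{-1/6})\big),\qquad
a^*G_k(\eta)b=k^{-1/2}\big(\ii\,a^*\Pi_kb+O_\prec(K_0^{-1/6})\big).
\]
\end{lemma}

\pf We drop the index $k$, and we may take $a,b$ in the range of $\Pi$. Suppose first that the entries of $G$ are $O_\prec(\phi)$, where $\phi=\Lambda k^{-1/2}$ and $1\le\Lambda\le K_0^{1/100}$. Then $\eta+\sigma\prec\Lambda\sqrt k$, and $|Gv|^2=|G^*v|^2\prec\Lambda/K_0$ for deterministic $|v|\le1$. We apply Lemma~\ref{stein} to
\[
Y=Gba^*,\qquad Z=a^*b+\ii(\eta+\sigma)a^*Gb.
\]
By \eqref{cov1} and $HG=\Pi+\ii\eta G$, we have $\cL(Y)-Z=a^*\cT(G)Gb\prec\Lambda/K_0$.

For an entry $f=v^*Gv'$ we have $\tilde\nabla f=-\tr(\tilde WGv'v^*G)$. By \eqref{cov2}, $\Gamma(Y,f)$ is a sum of four terms. Each is an entry of $G$ times a pairing of two vectors of squared length $O_\prec(\Lambda/K_0)$. Hence $\Gamma(Y,f)\prec\phi\Lambda/K_0$, and likewise for $\bar f$. As $\ii\sigma$ is a sum of $k$ entries, both quantities in (ii) are $O_\prec(\Lambda^3/K_0)$.

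The counting rule gives $\partial_\alpha^rZ\prec\Lambda^2(\phi\omega_\alpha)^r$, so we take $\beta=\Lambda^3k^{-1/2}$. Put $p_i=|\Pi\be_i|$ and, with $0/0=0$,
\[
y_\alpha=(|a_i|p_j+p_i|a_j|)\big(|(Gb)_i|/p_i+|(Gb)_j|/p_j\big).
\]
By the resolvent identity, passing to $X^{\alpha,t}$ multiplies the second bracket by at most $O_\prec(1)$. Every term of $\partial_\alpha^rY_\alpha$ consists of a coordinate of $\bar a$, $r$ entries of $G$ in the coordinates $i,j$, and one factor $(Gb)_i$ or $(Gb)_j$. This gives the bound on $\partial_\alpha^rY_\alpha$ in (iii). Since $p_i\le1$ and the $p_i^2$ sum to $k$ over each block, the Cauchy--Schwarz inequality gives $\sum\omega_\alpha^2y_\alpha\le4k|Gb|$. So we can take $\Psi_0=\Lambda^7K_0^{-1/2}$.

Lemma~\ref{stein} gives $Z\prec\Lambda^3K_0^{-1/6}$. Summing over $a=b$ in an orthonormal basis of the range of $J_1\Pi$, we obtain
\begin{equation}\label{self}
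\sigma(\eta+\sigma)=k\big(1+O_\prec(\Lambda^3K_0^{-1/6})\big).
\end{equation}
Thus $\eta+\sigma\ge\sqrt k/2$ with overwhelming probability, and
\[
a^*Gb=\frac{\ii(a^*b-Z)}{\eta+\sigma}\prec k^{-1/2}.
\]

The entry bound $k^{-1/2}$ is trivial at $\eta=\sqrt k$. If it holds at $\eta$, then by \eqref{mono} our hypothesis holds with $\Lambda=d^{1/100}$ on $[\eta/\Lambda,\eta]$. A bounded number of steps proves the first assertion. Taking $\Lambda=1$ in \eqref{self} and in the bound on $Z$ proves the rest. \done

Let $Q_k$ be the spectral projection of $H_k$ for the interval $[-\eta_2,\eta_2]$. It commutes with $J_1$ and $J_2$. The next lemma is the only place where $|\tau|<1$ is used.

\begin{lemma}\label{overlap}
Let $n/d\le k,k'\le n$. Then $\|Q_kQ_{k'}^T\|\prec\rho$. If $|k-k'|\ge\rho n$, then also $\|Q_kQ_{k'}\|\prec\rho$.
\end{lemma}

\pf By symmetry, let $k'\le k$. Write $\eta=\eta_2$, $G=G_k(\eta)$, $\Pi=\Pi_k$, $\sigma=\sigma_k(\eta)$ and $\sigma'=\sigma_{k'}(\eta)$. For the first assertion, put $G'=G_{k'}(\eta)^T$, $\tilde W'=\tilde W^T$ and $(\tau_1,\tau_2)=(\tau,\bar\tau)$. For the second, put $G'=G_{k'}(\eta)$, $\tilde W'=\tilde W$ and $\tau_1=\tau_2=1$. In both cases $\tilde\nabla G'=-G'\tilde W'G'$ and
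\[
\tilde\E(\tilde WY\tilde W')=\tau_1(\tr Y_{22})J_1+\tau_2(\tr Y_{11})J_2+\cT'(Y),\qquad\|\cT'(Y)\|_{\HS}\le\|Y\|_{\HS}.
\]
In both cases we also have $\sqrt k-|\tau_1|\sqrt{k'}\ge\rho\sqrt n/2$. Since $(K/\sqrt d)^{-1/6}\le\rho/d$, Lemma~\ref{local} shows that with overwhelming probability
\begin{equation}\label{gap}
\sigma-|\tau_1|\sigma'\ge\rho\sqrt n/3.
\end{equation}

For $a,b\in\{1,2\}$, put $t_{ab}=\tr(J_aGJ_bG')$. Suppose that $\eta^2\max|t_{ab}|\prec\vartheta$, where $1\le\vartheta\le K$. This holds for $\vartheta=K$, because $\|G\|_{\HS}$ and $\|G'\|_{\HS}$ are $O_\prec(\eta^{-1}\sqrt K)$. We then have
\begin{equation}\label{pair}
\|GJ_bG'\|_{\HS}^2=\eta^{-2}|t_{bb}|\prec\eta^{-4}\vartheta.
\end{equation}
We apply Lemma~\ref{stein} to
\[
Y=\frac{\eta^2}{\sqrt n}\,GJ_bG'J_a\Pi,\qquad
Z=Z_{ab}=\frac{\eta^2}{\sqrt n}\Big(\ii(\eta+\sigma)t_{ab}+\tau_a\tr(J_aG'J_a\Pi)\,t_{3-a,b}\Big).
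\]
The covariance formulas give
\[
\cL(Y)-Z=\frac{\eta^2}{\sqrt n}\tr\Big(\Pi J_bG'J_a+\cT(G)GJ_bG'J_a\Pi+\cT'(GJ_bG')G'J_a\Pi\Big).
\]
The first trace is at most $\sigma'$ in modulus. By \eqref{pair}, the other two are $O_\prec(\eta^{-3}\sqrt{K\vartheta})$. So (i) holds with $\Psi=\sqrt{\vartheta/K}$.

Differentiating $t_{ab}$ produces the matrices $GJ_bG'J_aG$ and $G'J_aGJ_bG'$, whose Hilbert--Schmidt norms are $O_\prec(\eta^{-3}\sqrt\vartheta)$. Differentiating $\sigma$ or $\tr(J_aG'J_a\Pi)$ produces a matrix of Hilbert--Schmidt norm $O_\prec(\eta^{-2}\sqrt K)$. Hence $\tilde\nabla Z=\tr(\tilde WZ')$ with
\[
\|Z'\|_{\HS}\prec\eta^{-1}\big(\sqrt\vartheta+\vartheta/\sqrt K\big)\le2\eta^{-1}\sqrt\vartheta.
\]
Since $\|Y\|_{\HS}\prec\sqrt{\vartheta/n}$, \eqref{cov2} gives (ii).

The counting rule with $\phi=\sqrt{d/n}$ gives $\partial_\alpha^rZ\prec Kd(\phi\omega_\alpha)^r$ and $\partial_\alpha^rY_\alpha\prec K\sqrt d\,n^{-3/2}(\phi\omega_\alpha)^r$. So (iii) holds with $\beta=K^2n^{-1/2}$, $y_\alpha=K^2n^{-3/2}$ and $\Psi_0=K^6n^{-1/2}$. As $K\le n^{1/15}$, both $\beta$ and $\Psi_0^{1/3}$ are at most $K^{-1/2}$. We conclude that $Z_{ab}\prec\sqrt{\vartheta/K}$.

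Choose $a,b$ with $|t_{ab}|$ maximal. By \eqref{gap} and $|\tr(J_aG'J_a\Pi)|\le\sigma'$,
\[
\eta^2\max|t_{ab}|\prec\rho^{-1}\sqrt{\vartheta/K}.
\]
Starting from $\vartheta=K$, one application gives the bound $\rho^{-1}$, and a second gives $\rho^{-3/2}K^{-1/2}=\rho^2$. Finally, $Q_k\le2\eta\im G$, and similarly for $G'$. So the square of the norm in the lemma is at most $4\eta^2\tr(\im G\,\im G')=4\eta^2|t_{11}+t_{22}|$. \done

Call $R$ a {\it local resolvent of level $k$} if $k\ge n/d$ and $R$ is $G_k(\epsilon)$, $G_k(\eta_1)$, or $R_w$ with $k(s)=k$. Write $\sA_w=\sE\mathsf a\sE^*$, where $\sE$ is a deterministic isometry with at most $2d$ columns in the range of $\Pi_k$, and $\mathsf a$ is Hermitian and invertible. With $G=G_k(\epsilon)$, we have
\begin{equation}\label{wood}
R_w=G-G\sE\sC\sE^*G,\qquad\sA_wR_w=\sE\sC\sE^*G,\qquad\sC=(\mathsf a^{-1}+\sE^*G\sE)^{-1}.
\end{equation}

\begin{lemma}\label{cross}
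We have $\|\sC\|\prec d^9\sqrt n$ and $\tr(\sA_wR_w)\prec L$. Every local resolvent has entries $O_\prec(Ln^{-1/2})$. If $R,R'$ are local resolvents of levels $k,k'$, then for $Y\in\{R,JR\}$ and $q\in\{1,2\}$,
\begin{align}
\tr(\cT(Y)R'^q)&\prec(L\sqrt n)^{q+1}\rho,\label{cross1}\\
\tr(Y^\circ R'^q)&\prec(L\sqrt n)^{q+1}\big(\rho+\mathbf 1(|k-k'|<\rho n)\big).\label{cross2}
\end{align}
\end{lemma}

\pf Since $\eta_0\sqrt k\ge d^{15/2}$, Lemma~\ref{local} gives $\|\sqrt k\,\sE^*G_k(\eta_0)\sE-\ii I\|\prec d^{-1/4}$. By \eqref{mono}, with overwhelming probability $\im\sE^*G\sE\ge(2d^9\sqrt n)^{-1}I$. We always have $\im\sE^*G\sE\ge\epsilon(\|M\|^2+\epsilon^2)^{-1}I$. As $\mathsf a$ is Hermitian, $\|\sC\|\le\|(\im\sE^*G\sE)^{-1}\|\prec d^9\sqrt n$.

Again by \eqref{mono}, the entries of $G$ are $O_\prec(d^{10}n^{-1/2})$. Then \eqref{wood} shows that $\tr(\sA_wR_w)\prec d^{21}$ and that the entries of $R_w$ are $O_\prec(d^{30}n^{-1/2})$. Lemma~\ref{local} covers $G_k(\eta_1)$. It follows that every local resolvent satisfies $\|R\|\le\|R\|_{\HS}\prec L\sqrt n$.

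For $\eta\le\eta_2$ we have $G_k(\eta)^*G_k(\eta)(I-Q_k)\le2G_k(\eta_2)^*G_k(\eta_2)$. Lemma~\ref{local} therefore gives
\[
\|G_k(\eta)(I-Q_k)\|_{\HS}^2\prec n/K,\qquad\|\sE^*G(I-Q_k)\|_{\HS}^2\prec d^{3/2}/K.
\]
The second bound also holds for $(I-Q_k)G\sE$. Moreover, $\|G\sE\|^2=\|\sE^*G\|^2\prec d^{12}$. Using \eqref{wood}, we find for every local resolvent that
\begin{equation}\label{high}
\|R(I-Q_k)\|_{\HS}+\|(I-Q_k)R\|_{\HS}\prec L\sqrt{n/K}\le L\sqrt n\,\rho.
\end{equation}

Each trace in \eqref{cross1} and \eqref{cross2} is a combination, with bounded coefficients, of two traces $\tr(RJ_aSJ_b)$. Here $S=(R'^q)^T$ in the first case and $S=R'^q$ in the second. Let $Q'$ be $Q_{k'}^T$ or $Q_{k'}$ accordingly, and write
\[
J_a=(I-Q_k)J_a+Q_kJ_a(I-Q')+J_aQ_kQ'.
\]
Use the Cauchy--Schwarz inequality, with \eqref{high} for the first two terms and Lemma~\ref{overlap} for the third. \done

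Let $s_1,\dots,s_k$ be the singular values of $M_k+A_w$, and define
\[
\cN_w=\sum_j\frac{\epsilon^2}{s_j^2+\epsilon^2}=\frac{\epsilon}{2\ii}\tr R_w,\qquad
f_w=\sum_j\ln(s_j^2+\epsilon^2)-\ln\det(M_k^*M_k+\epsilon^2).
\]
The counting functions of the singular values of $M_k+A_w$ and $M_k$ differ by at most $d$. Hence $|f_w|\le d\ln(1+\epsilon^{-2}(\|M\|+e\Omega)^2)\prec d$. With $\Delta_w=R_w-G_k(\epsilon)$, we have
\begin{equation}\label{grad}
\tilde\nabla f_w=\tr(\tilde W\Delta_w),\qquad\tilde\nabla\cN_w=-\frac{\epsilon}{2\ii}\tr(\tilde WR_w^2).
\end{equation}
The first estimate below shows that the regularization by $\epsilon$ is harmless. The second is the approximate rotation invariance.

\begin{lemma}\label{ward}
We have
\[
\int\cN_w^2\,d\varpi\prec d^{-2}\qquad\text{and}\qquad
\int\psi_s(t)e^{\ii\ell\theta}f_w\,d\varpi\prec d^{-1}.
\]
\end{lemma}

\pf In both parts we use the counting rule with $\phi=Ln^{-1/2}$.

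{\it First estimate.} By \eqref{cov1},
\[
\cL(R_w)=2k-2\cN_w-\tr(\sA_wR_w)-2\epsilon^{-2}\cN_w^2+\tr(\cT(R_w)R_w).
\]
By Lemma~\ref{cross} and $L^2\rho\le1$, all terms except the fourth are $O_\prec(n)$. Put
\[
Z=\int\cN_w^2\,d\varpi,\qquad Y=-\frac{\epsilon^2}2\int R_w\,d\varpi.
\]
Then (i) of Lemma~\ref{stein} holds with $\Psi=n\epsilon^2=d^{-2}$. We have $\cN_w\prec\epsilon n\phi\le L$. By \eqref{cov2}, \eqref{grad}, Lemma~\ref{cross} with $q=2$, and \eqref{mass},
\[
\Gamma(Y,Z)\prec\epsilon^3L(L\sqrt n)^3\rho\le L^{-2}\le\Psi^2.
\]
As $Z$ is real, this is (ii). The counting rule gives (iii) with $\beta=L^3n^{-1/2}$, $y_\alpha=Ln^{-3/2}$ and $\Psi_0=L^7n^{-1/2}$. Hence $Z\prec d^{-2}$.

{\it Second estimate.} Fix $w$, and write $H=H_k$, $G=G_k(\epsilon)$ and $\hat G=G_k(\eta_1)$. Define
\[
\cV_k=\ii(\eta_1^2-\epsilon^2)J\hat G.
\]
The rotation of $M_k$ is generated by $\ii JH$. The matrix $\cV_k^\circ=\ii JH(\eta_1^2-\epsilon^2)(H^2+\eta_1^2)^{-1}$ generates the same rotation, damped on singular values larger than $\eta_1$.

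Since $\tr(J\Pi_k)=\tr(J\hat G)=0$, we have $\tr(WJ\hat G)=0$. By \eqref{cov1}, $\tilde\E(\tilde WJ\hat G\tilde W)=-\ii\sigma_k(\eta_1)J+\cT(J\hat G)$. Therefore, by \eqref{cross1},
\begin{equation}\label{divfree}
\cL(\cV_k)=\ii(\eta_1^2-\epsilon^2)\tr(\cT(J\hat G)\hat G)\prec L^4\rho.
\end{equation}

Multiplying $A_w$ by $e^{\ii\theta}$ has the same effect on $f_w$ as multiplying $X$ by $e^{-\ii\theta}$. Thus $\partial_\theta f_w=-\ii\tr(JH\Delta_w)$. Using \eqref{wood}, $GJ=-JG^*$ and $G^*G=(H^2+\epsilon^2)^{-1}$, we obtain the identity
\begin{equation}\label{key}
\partial_\theta f_w+\tr(\cV_k^\circ\Delta_w)
=-\ii\tr\Big(JH\,\frac{H^2+\epsilon^2}{H^2+\eta_1^2}\,\Delta_w\Big)
=-\ii\tr\big(\sC\,\sE^*J(\re\hat G)\sE\big).
\end{equation}
The main term in Lemma~\ref{local} cancels in $\re\hat G=(\hat G+\hat G^*)/2$. So the right side of \eqref{key} is
\[
O_\prec\big(d^9\sqrt n\cdot d^2\cdot\sqrt{d/n}\,(L/\sqrt d)^{-1/6}\big)=O_\prec(d^{-1}).
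\]
By \eqref{cov2} and \eqref{grad},
\[
\cL(f_w\cV_k)=f_w\cL(\cV_k)-\tr(\cV_k^\circ\Delta_w)-\tr(\cT(\cV_k)\Delta_w).
\]
Combining \eqref{divfree}, \eqref{key} and \eqref{cross1}, and noting that $L^5\rho=L^{-1}$, we get
\begin{equation}\label{rot}
\cL(f_w\cV_k)=\partial_\theta f_w+O_\prec(d^{-1}).
\end{equation}

Now put
\[
Z=\int\psi_s(t)e^{\ii\ell\theta}f_w\,d\varpi,\qquad
Y=\frac{\ii}{\ell}\int\psi_s(t)e^{\ii\ell\theta}f_w\cV_{k(s)}\,d\varpi.
\]
Integration by parts in $\theta$ and \eqref{rot} give (i) with $\Psi=d^{-1}$. By \eqref{cov2}, \eqref{grad}, Lemma~\ref{cross} with $q=1$, and \eqref{mass}, both quantities in (ii) are
\[
O_\prec\big(L\eta_1^2(L\sqrt n)^2\rho\big)=O_\prec(L^{-1})=O_\prec(\Psi^2).
\]
The counting rule and \eqref{grad} give $\partial_\alpha^rf_w\prec(\phi\omega_\alpha)^r$ for $r=1,2$, and so $f_w\prec L$ also at $X^{\alpha,t}$. Thus (iii) holds with $\beta=Ln^{-1/2}$, $y_\alpha=L^4n^{-3/2}$ and $\Psi_0=L^6n^{-1/2}$. Lemma~\ref{stein} gives $Z\prec d^{-1}$. \done

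\noindent{\it Proof of Theorem~\ref{angles}.} We have
\[
\ln|\det(M_k+A_w)|^2=f_w+\ln\det(M_k^*M_k+\epsilon^2)-r_w,\qquad r_w=\sum_j\ln(1+\epsilon^2/s_j^2).
\]
The middle term does not depend on $\theta$, so it does not contribute to the integral in Lemma~\ref{reduce}. The inequality $\ln(1+x)\le\frac{x}{1+x}(1+\ln(1+x))$ gives $0\le r_w\le\cN_w\zeta_w$, where
\[
\zeta_w=1+\ln\big(1+\|(M_k+A_w)^{-1}\|^2\big)\prec1
\]
by \eqref{lsv}. The Cauchy--Schwarz inequality and the first part of Lemma~\ref{ward} give $\int r_w\,d\varpi\prec d^{-1}$. By Lemma~\ref{reduce} and the second part of Lemma~\ref{ward}, the left side of \eqref{weyl} is $O_\prec(d^{-1})$. This proves the theorem with $c_0=10^{-6}$. \done

\noindent{\it Proof of Theorem~\ref{rate}.} Conditionally on $B=\bX_2\cdots\bX_m$, Theorem~\ref{angles} gives \eqref{weyl} for the eigenvalues of $\bX^{(m)}$. Put $h=n^{-c_0/5}$ and fix $x\in\{1/n,2/n,\dots,1\}$. Choose $g$ with values in $[0,1]$ and $\|g\|_{C^2}\le Ch^{-2}$, equal to one on $(-\infty,r(x)]$ and to zero on $[r(x)+h,\infty)$. By \eqref{slope} and Lemma~\ref{radial}, at most $2nh+O_\prec(\sqrt n)$ of the $\ln|z_j|$ lie in $(r(x),r(x)+h]$. Hence, with overwhelming probability, for all $1\le\ell\le1/h$,
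\[
\Big|\sum_{j:\ \ln|z_j|\le r(x)}e^{\ii\ell\Theta_j}\Big|\le Ch^{-4}n^{1-c_0}+3nh\le C'nh.
\]
The Erd\H os--Tur\'an inequality \cite[Chapter 2, Theorem 2.5]{KN} states that, for $\theta_1,\dots,\theta_p\in[0,2\pi)$ and any integer $q\ge1$,
\[
\sup_\theta\Big|\#\{j:\theta_j\le\theta\}-\frac{p\theta}{2\pi}\Big|
\le C\Big(\frac pq+\sum_{\ell=1}^q\frac1\ell\Big|\sum_{j=1}^pe^{\ii\ell\theta_j}\Big|\Big).
\]
Take $q=\lfloor1/h\rfloor$, and note that $N_n(x,2\pi)=nx+O_\prec(\sqrt n)$ by Lemma~\ref{radial}. With overwhelming probability,
\[
\sup_\theta|N_n(x,\theta)-nx\theta/(2\pi)|\le Cnh\ln n.
\]
A union bound over the $n$ values of $x$ and monotonicity in $x$ give \eqref{disc} with $c=c_0/6$. \done

\noindent{\it Proof of Theorem~\ref{real}.} Part (a) follows from Lemma~\ref{radial} at $s=t_1,\dots,t_n$ and monotonicity. For part (b), normalize $\ell^2\|g\|_{C^2}=1$. By Lemma~\ref{radial}, all but $O_\prec(\sqrt n)$ of the $\ln|z_j|$ lie in $[t_1,t_n]$. By \eqref{slope}, this interval has length at most $\lambda_n\ln n$. Apply \eqref{one}, conditionally on $B$, to the integers $s\in[t_1-1,t_n+1]$. This gives
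\[
\sum_jg(\ln|z_j|)e^{\ii\ell\Theta_j}\prec\lambda_n+\sqrt n\le2n^{1-\delta}.
\]
So \eqref{weyl} holds with $c_0=\delta/2$, and the proof of Theorem~\ref{rate} applies unchanged. \done

\noindent{\it Proof of Theorem~\ref{limit}.} The function $F_n$ is an increasing bijection of $[0,1]$, and
\[
\mu_n\big([0,\theta]\times[0,F_n(x)]\big)=N_n(x,\theta)/n.
\]
Let $\Theta$ and $T$ be independent and uniform on $[0,2\pi)$ and $(0,1)$. By Theorem~\ref{rate} and the Borel--Cantelli lemma, almost surely for all large $n$, the distribution function of $\mu_n$ is within $2n^{-c}$ of that of $(\Theta,F_n(T))$. Since $F$ has at most countably many discontinuities, $F_n(T)\to F(T)$ almost surely. This proves the first assertion. By the continuous mapping theorem, $\hat\mu_n$ converges almost surely to the law of $F(T)e^{\ii\Theta}$.

For $x\in(0,1]$,
\[
\ln F_n(x)=-\sum_{k\ge1}\frac{(1-x)^k}{k}\,\frac1{\gamma_n}\sum_{j=1}^{m_n}\Big(\frac n{n_j}\Big)^k.
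\]
The inner sums are nonincreasing in $k$, so \eqref{vip} and dominated convergence give the formula for $F$. If $c_1>0$, then $F'>0$ on $(0,1)$, and polar coordinates give the stated density. If $c_1=0$, then $F=1$ on $(0,1]$, and the limit is uniform on the unit circle. \done

\end{document}
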